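# Bandwidth Thresholds for Chordal-LipSDP on Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chordal-LipSDP estimates the Lipschitz constant of a neural network with a semidefinite program whose multiplier matrix has a tunable bandwidth $\tau$. Only $\tau=0$ is valid for every network, yet larger values give much smaller estimates on random networks. We determine how wide the band must be before the estimate collapses, for Gaussian networks of fixed input dimension $d$ and growing width $n$. The answer changes with each of the first five hidden layers and then stabilizes. For one to five hidden layers, the critical bandwidths are of order $1$, $(n/\log n)^{d/(d+1)}$, $n/(\log n)^{1+1/d+o(1)}$, $n/(\log n)^{1/d+o(1)}$ and $n/(\log n)^{o(1)}$. Above the threshold, the estimate falls below the Lipschitz constant for suitable biases by an unbounded factor. Below it, the band gains only a constant factor, and this constant does not grow with depth. In particular, on sufficiently deep networks the banded estimate is, with high probability, a valid bound for all biases.

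## I. Introduction

Semidefinite programming gives some of the tightest known bounds on Lipschitz constants of neural networks. The LipSDP method [2] replaces the activations by quadratic constraints and weights them with a multiplier matrix $T$. Xue et al. [1] restrict $T$ to a band of width $\tau$ and show that the resulting program is chordally sparse. On Gaussian networks with two inputs and two outputs, they observe that a narrow band lowers the estimate by an order of magnitude.

This observation is hard to interpret. Pauli et al. [3] showed that off-diagonal multipliers can certify a false bound, as a footnote in [1] acknowledges. Their counterexample has two neurons with identical incoming weights, so it says little about typical networks. The drop seen in [1] might be a bounded correction to a loose estimate, or the start of a collapse below the quantity being estimated.

In this paper, we ask *how wide the band must be before it changes the order of the estimate, and whether the estimate is still valid when it does*. Our contributions are as follows:

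- We locate the critical bandwidth at every depth. There are five regimes.
- We show that a subcritical band gains only a constant factor, uniformly in depth. The estimate still grows like $\sqrt2$ per layer after normalization.
- We show that a supercritical band is invalid for typical weights and suitable biases. On sufficiently deep networks, a subcritical band is valid for typical weights and all biases.

### A. Related Work

Off-diagonal multipliers originate in the analysis of repeated nonlinearities [4] and were brought to network verification in [5]. They are valid when they compare two neurons along one trajectory, but need not be valid for differences of trajectories [3]. The closest work to ours is [1], which studies the dependence on $\tau$ numerically, together with the counterexample in [3]. We know of no earlier analysis of this dependence beyond monotonicity.

For diagonal multipliers and one hidden layer, approximation guarantees follow from Grothendieck-type inequalities [6]. The authors of [7] bound a related verification program on random networks through products of spectral norms. Lipschitz constants of random ReLU networks are estimated in [8], [9] for fixed or independently drawn biases. LipSDP does not see the biases, so our benchmark is the worst case over them.

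Our proofs use several established tools. These are Kirszbraun's extension theorem [10], path counting from first-passage percolation [11], sequential Gaussian conditioning [12], a random matrix bound from [13], and standard Gaussian inequalities [14].

## II. Background and Problem Formulation

In this section, we fix the random model and put the banded program in a geometric form.

### A. Gaussian Networks

We consider networks

$$f(x_1)=W_Kx_K+b_K,\qquad x_{k+1}=\phi(W_kx_k+b_k),$$

where $\phi$ applies coordinatewise an activation with slopes in $[0,1]$. There are $d$ inputs and $m$ outputs. The hidden layers are numbered $2,\dots,K$ and have width $n$. We take $W_k=\sigma_kG_k$, where the $G_k$ are independent standard Gaussian matrices. The deterministic scales $\sigma_k>0$ are arbitrary and may depend on $n$.

Throughout, $d,m,K$ are fixed, $n\to\infty$, and $\Lambda:=\log n$. We write *whp* for probability tending to one. Define

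$$L_*:=\max\|W_KD_KW_{K-1}\cdots D_2W_1\|,$$

where the maximum is over diagonal $0/1$ matrices $D_k$. By convexity in each $D_k$, this bounds the Lipschitz constant of $f$ for all biases and admissible activations. ReLU attains it for suitable biases, since every activation pattern can be realized near the origin. Thus an estimate is valid for all biases exactly when it is at least $L_*$.

### B. Banded LipSDP

List the hidden neurons layer by layer. Write $p\sim q$ if two distinct neurons are at most $\tau$ positions apart, possibly in different layers. Let

$$T=\sum_p\gamma_pe_pe_p^\top+\sum_{p\sim q}\gamma_{pq}(e_p-e_q)(e_p-e_q)^\top,\qquad\gamma\ge0.$$

The estimate $L_\tau$ is the infimum of $\sqrt{\gamma_\ell}$ over multipliers such that

$$2x^\top T(u-x)+|W_Kx_K|^2-\gamma_\ell|x_1|^2\le0\tag{1}$$

for all vectors $x_1,\dots,x_K$. Here $x$ stacks $x_2,\dots,x_K$ and $u$ stacks $W_1x_1,\dots,W_{K-1}x_{K-1}$. Condition (1) is the constraint $Z(\gamma)\preceq0$ of [1], and Chordal-LipSDP has the same value [1, Thm. 3]. The value $L_\tau$ is nonincreasing in $\tau$, and $L_0\ge L_*$ [2], [3].

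### C. The Dual Program

Let $\ell_\tau$ and $\ell_*$ denote $L_\tau$ and $L_*$ divided by $n^{K/2}\prod_k\sigma_k$. Put $\nu_2=\sigma_1$ and $\nu_{k+1}=\nu_k\sigma_k\sqrt n$, and let $\nu_p=\nu_k$ for a neuron $p$ in layer $k$. A family of vectors $(y_p)$ is *dominated* by $(u_p)$ if

$$|y_p|\le|u_p|\ \text{ for all }p,\qquad|\nu_py_p-\nu_qy_q|\le|\nu_pu_p-\nu_qu_q|\ \text{ for all }p\sim q.\tag{2}$$

The factors $\nu$ cancel within a layer.

Consider matrices $X_1,\dots,X_K$ with one row per input or neuron and any common number of columns. Set

$$U_2=G_1X_1,\qquad U_{k+1}=G_kX_k/\sqrt n\quad(k\ge2),\qquad Y_k=2X_k-U_k,$$

and denote their rows by $x_p,u_p,y_p$. We call $X$ *feasible* if $\|X_1\|_F\le1$ and $(y_p)$ is dominated by $(u_p)$.

**Lemma 1.** $\ell_\tau=\max\{\|G_KX_K\|_F/n:\ X\text{ feasible}\}$.

## III. Bandwidth Thresholds

In this section, we state the three main results. Their proofs are in the appendix. We say that a sequence $\tau=\tau(n)$ *collapses* if $L_\tau/L_0\to0$ in probability. It is *stable* if $L_\tau\ge cL_0$ whp for some constant $c>0$.

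**Theorem 1.** For all $d,m\ge1$, the following holds.

| Depth | $\tau$ collapses if | $\tau$ is stable if |
|---|---|---|
| $K=2$ | $\tau\to\infty$ | $\tau=O(1)$ |
| $K=3$ | $\tau/(n/\Lambda)^{d/(d+1)}\to\infty$ | $\tau=O\big((n/\Lambda)^{d/(d+1)}\big)$ |
| $K=4$ | $\tau\ge n/\Lambda^a$ for some $a<1+1/d$ | $\tau\le n/\Lambda^{1+1/d}$ |
| $K=5$ | $\tau\ge n/\Lambda^a$ for some $a<1/d$ | $\tau\le n/\Lambda^a$ for some $a>1/d$ |
| $K\ge6$ | $\tau\ge n/\Lambda^{o(1)}$ | $\tau\le n/\Lambda^a$ for some $a>0$ |

By passing to subsequences, the collapse conditions for $K=2$, $K=3$ and $K\ge6$ are also necessary.

The five regimes have a common explanation. A feasible point achieves a large value if the vectors $u_p$ in the last hidden layer are well separated, because the $y_p$ can then follow the signs of the output weights. Separating Gaussian vectors takes about $\log\tau$ dimensions, and the input supplies only $d$. A layer can create dimensions in three ways:

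- It can apply a rapidly varying function, at the cost of a small amplitude.
- It can drift along the band, which produces at most about $n/\tau$ independent blocks.
- It can take tensor powers, which raises the dimension to a fixed power.

Depth limits how many of these operations can be chained. The collapse results show that no other strategy improves the thresholds.

Once a layer is separated, the band loses its effect on the growth rate.

**Theorem 2.** For each $a>0$ there is $c=c(a,d)>0$ such that, for every fixed $K\ge6$, whp

$$c\,2^{K/2}\le\ell_\tau\le\ell_0\le2\cdot2^{K/2}\qquad\text{for all }\tau\le n/\Lambda^a.$$

For deep networks, the threshold for collapse is therefore also the threshold for validity.

**Theorem 3.**

(i) If $\tau$ collapses, then $L_\tau/L_*\to0$ in probability.

(ii) There are absolute constants $C$ and $\theta<1$ such that $\ell_*\le C\sqrt d\,(\theta\sqrt2)^K$ whp. Consequently, for each $a>0$ and each fixed $K\ge K_0(a,d)$, whp $L_\tau\ge L_*$ for all $\tau\le n/\Lambda^a$.

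## IV. Discussion

The experiments in [1] use $d=m=2$ and $\tau\le6$. In the wide limit, Theorem 2 says that such a band improves the estimate on deep networks by a bounded factor only. Theorem 3 says that the improved estimate remains valid at large depth. In contrast, the fully dense multiplier is invalid for suitable biases at every fixed depth.

The cliques of Chordal-LipSDP have size at most $2n+\tau$ [1, Thm. 2]. Since $\tau=\lceil n/\log\log n\rceil$ collapses at every depth, a $1+o(1)$ increase in clique size is enough to make the estimate arbitrarily wrong.

There is also a setting in which collapse is a real improvement. If the biases vanish and $\phi(0)=0$, then each trajectory is a one-column feasible point after scaling. Hence $L_\tau\ge\sup_{x\ne0}|f(x)|/|x|$ for every $\tau$. For this gain bound, Theorem 1 gives the bandwidth that repeated-nonlinearity multipliers need to beat diagonal ones by an unbounded factor.

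Our results are asymptotic, with the width tending to infinity at fixed depth, and we report no experiments. They do not certify any particular finite network. The biases in Theorem 3(i) depend on the weights, and our value of $K_0$ is large. For $K=4,5$ we determine the critical power of $\log n$, but not the behavior throughout the critical window.

## V. Conclusions

We determined the critical bandwidth of Chordal-LipSDP on wide Gaussian networks at every depth. A subcritical band changes the estimate by a constant factor, and a supercritical band makes it invalid by an unbounded factor. With five or more hidden layers, collapse occurs exactly when $\tau\ge n/(\log n)^{o(1)}$.

## Appendix

Write $\|X\|_n=\|X\|_F/\sqrt n$. We use $O_P$ and $o_P$ for bounds in probability. Whp, $\|G_1\|$ and $\|G_K\|$ are at most $(1+o(1))\sqrt n$, and the other $\|G_k\|$ are at most $3\sqrt n$. Since $x_p=(u_p+y_p)/2$, the family $(x_p)$ of a feasible point is also dominated by $(u_p)$. Hence whp all feasible points satisfy $\|X_k\|_n\le\|U_k\|_n\le3^K$.

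### A. Proof of Lemma 1

Take $T$ equal to $\lambda_kI$ on layer $k$ and use $2\langle x,u-x\rangle\le|u|^2-|x|^2$. Choosing $\lambda_K,\dots,\lambda_2,\gamma_\ell$ successively large makes the form (1) negative definite. Strong duality therefore holds, and the dual optimum is attained.

Write the dual variable as a Gram matrix. The dual maximizes $\|W_KX_K\|_F^2$ subject to $\|X_1\|_F\le1$, with $U_{k+1}=W_kX_k$ and

$$\langle x_p,u_p-x_p\rangle\ge0,\qquad\langle x_p-x_q,(u_p-x_p)-(u_q-x_q)\rangle\ge0\quad(p\sim q).$$

Now use $4\langle x,u-x\rangle=|u|^2-|2x-u|^2$ and divide layer $k$ by $\nu_k$. ∎

We call the left-hand sides of these constraints their *slacks*.

### B. Statement and proof of Lemma 2

**Lemma 2.** Whp, $1/4\le\ell_*\le\ell_0\le2\cdot2^{K/2}$.

*Proof.* Feed in $e_1$ and take $D_k=I$ for $k<K$. The normalized preactivations $u_i$ of layer $K$ are conditionally i.i.d. $\mathcal N(0,1+o_P(1))$. Let $D_K$ keep the neurons with $u_i(G_K)_{1i}>0$. The law of large numbers gives $\ell_*\ge1/\pi-o_P(1)$.

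The upper bound is immediate for $K=2$. For $K\ge3$, let $H$ be the symmetric block tridiagonal matrix with zero diagonal and subdiagonal blocks $G_k/\sqrt n$, $2\le k<K$. By [13, Thm. 1.1], a symmetric $N\times N$ matrix with independent centered Gaussian entries has expected norm at most $2(1+\varepsilon)\sigma+C_\varepsilon\sigma_*\sqrt{\log N}$. Here $\sigma^2$ is the largest row sum of variances and $\sigma_*^2$ is the largest variance. With Gaussian concentration, this gives $\|H\|\le2\sqrt2+o_P(1)$.

Take a feasible point with nonzero value. Put $\bar X_k=X_k/\|X_k\|_F$ and $t_k=\|X_{k+1}\|_F/\|X_k\|_F$. Summing the single-neuron slacks gives $t_k\le\langle\bar X_{k+1},G_k\bar X_k\rangle/\sqrt n$. Stacking the $\bar X_k$ then gives $\sum_{k=2}^{K-1}t_k\le(K-1)\|H\|/2$. By the AM–GM inequality, $\prod t_k\le(e+o_P(1))2^{(K-2)/2}$. The value is at most $(1+o_P(1))\prod t_k$. ∎

### C. Proof of Theorem 1

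By Lemma 2, it suffices to prove $\ell_\tau\to0$ for collapse and $\ell_\tau\ge c$ for stability. By monotonicity, we may take $\tau\le n$ and place $\tau$ at the boundary of each stated range. We first give the argument, and then prove Lemmas 3–6 separately.

**Step 1 (Low-dimensional models).** Layer $k$ has an *$(r,\eta)$-model* if there is an $n\times r$ standard Gaussian matrix $\Gamma$, determined by $G_1,\dots,G_{k-1}$, such that

$$\sup_{X\text{ feasible}}\ \min_{\|A\|_F\le3^K}\|U_k-\Gamma A\|_n=O_P(\eta).$$

Layer 2 has a $(d,0)$-model. To obtain further models we use the following rule.

> **(M)** Let $V\subseteq\mathbb R^n$ have dimension at most $r\le n$ and be determined by $G_1,\dots,G_{k-1}$, where $2\le k<K$. If $\sup_X\|(I-P_V)X_k\|_n=O_P(\eta)$, then layer $k+1$ has an $(r,\eta)$-model.

Indeed, enlarge $V$ to dimension $r$, let $Q$ be an orthonormal basis, and take $\Gamma=G_kQ$ and $A=Q^\top X_k/\sqrt n$.

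When $\tau\to\infty$, we split each layer into $\rho=\lceil3n/\tau\rceil$ consecutive *windows* of nearly equal size $\Theta(\tau)$. Neurons in the same or adjacent windows are related by $\sim$.

**Step 2 (Collapse).** By Lemma 3, it suffices to give layer $K$ an $(o(\log\tau),o(1))$-model.

*Case $K=2$.* The $(d,0)$-model suffices.

*Case $K=3$.* The hypothesis says that $n\tau^{-1-1/d}=o(\Lambda)$. Apply Lemma 4 with $\varepsilon\to0$ slowly.

*Cases $K=4,5$.* Here $\rho=O(\Lambda^a)$. Fix a small $\kappa>0$. Lemma 4 gives layer 3 both a $(\Lambda^{1-\kappa},\Lambda^{-(1-2\kappa)/d})$-model and a $(\Lambda^{o(1)},o(1))$-model. Apply Lemma 5 to these, with $b=\lfloor\Lambda^{(1-3\kappa)/d}\rfloor$ and $j\to\infty$ slowly. Layer 4 gets an $(r,o(1))$-model with

$$r\le\Lambda^{\max\{0,\ a-(1-3\kappa)/d\}+o(1)}.$$

If $a<1+1/d$ and $\kappa$ is small, then $r=o(\Lambda)$, which settles $K=4$. If $a<1/d$ and $\kappa$ is small, then $r=\Lambda^{o(1)}$. Apply Lemma 5 again, with this model in both roles, $b=1$, and $j\to\infty$ slowly. Layer 5 gets a $(\Lambda^{a+o(1)},o(1))$-model. This settles $K=5$ because $a<1$.

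*Case $K\ge6$.* Here $\rho=\Lambda^{o(1)}$. Layer 3 has a $(\Lambda^{o(1)},o(1))$-model. Lemma 5, with $b=1$ and $j\to\infty$ slowly, passes this property to each subsequent layer.

**Step 3 (Building feasible points).** We take rows in an orthogonal sum $\mathcal H_1\oplus\mathcal H_2\oplus\cdots$ and write components as superscripts. Set $X_1=I/\sqrt d$ in $\mathcal H_1=\mathbb R^d$, and $y^{(1)}=0$. Specifying the $y_p$ determines all $x_p$ and $u_p$, one component at a time.

A *move at layer $k$* is a choice of $y^{(k)}$ with three properties:

- It vanishes before layer $k$.
- On layer $k$ it is determined by $G_1,\dots,G_{k-1}$.
- The family $2y^{(k)}$ is dominated by $u^{(1)}\oplus\dots\oplus u^{(k-1)}$.

Make moves at layers $2,\dots,k$, where $k\le5$. Squaring (2) and adding shows that $y^{(2)}\oplus\dots\oplus y^{(k)}$ is dominated by $u^{(1)}\oplus\dots\oplus u^{(k-1)}$. The component $u^{(k)}$ remains unused.

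After a move at layer $k$, the rows $u_i^{(k)}$ of layer $k+1$ are conditionally i.i.d. $\mathcal N(0,S)$, where $S=(Y_k^{(k)})^\top Y_k^{(k)}/(4n)$. Layer $k+1$ has an *$(\alpha,R)$-source* if whp $\operatorname{tr}S\ge\alpha^2$ and $\operatorname{tr}S\ge R\|S\|$. It is *$\delta$-separated* if whp these rows have norms and pairwise distances at least $\delta$.

> **(S)** An $(\alpha,R)$-source with $R\ge c\Lambda$ makes the layer $c'\alpha$-separated, where $c'>0$ depends only on $c$.

To see this, let $v\sim\mathcal N(0,S)$. Concavity of the logarithm gives

$$\mathbb Ee^{-\lambda|v|^2/2}\le(1+\lambda\|S\|)^{-\operatorname{tr}S/(2\|S\|)}.$$

Taking $\lambda=1/(\varepsilon\|S\|)$ gives $\mathbb P(|v|^2\le\varepsilon\operatorname{tr}S)\le(e\varepsilon)^{R/2}$ for $\varepsilon<1/e$. A union bound over rows and pairs, with $\varepsilon$ a small constant, proves (S).

**Step 4 (Separating a layer).** Lemma 6 provides three moves: bumps, powers and tents. Below, $c>0$ denotes constants that do not depend on $n$ or $K$.

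*Case $K=3$.* Tents at layer 2, with $B=O(\tau^{1+1/d})=O(n/\Lambda)$, give layer 3 a $(c,c\Lambda)$-source.

*Cases $K=4,5$.* Let $\tau=\lfloor n/\Lambda^a\rfloor$ with $a>1/d$. Bumps with $R\asymp\Lambda$ make layer 3 $c\Lambda^{-1/d}$-separated, by (S). Tents then give layer 4 a $(c,c\Lambda^{a-1/d})$-source. For $K=4$ we have $a=1+1/d$, so this is a $(c,c\Lambda)$-source. For $K=5$, powers give layer 5 a $(c,\Lambda^2)$-source.

*Case $K\ge6$.* Apply bumps with $R\asymp\Lambda^{a/2}$, then powers, tents and powers. Layers $3,4,5,6$ get the sources

$$(c\Lambda^{-a/2},c\Lambda^{a/2}),\qquad(c\Lambda^{-a/2},\Lambda^2),\qquad(c,c\Lambda^{a/2}),\qquad(c,\Lambda^2).$$

In each case, (S) shows that layer $\min\{K,6\}$ is $\delta$-separated in an unused component, for a constant $\delta>0$.

**Step 5 (Stability).** Let $\zeta_i=\operatorname{sign}(G_K)_{1i}$, and let $e$ be a new orthogonal unit vector.

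For $3\le K\le6$, add $\frac\delta2\zeta_ie$ to $y_i$ for the neurons $i>\tau$ of layer $K$. These neurons are related only to neurons of their own layer. By separation, the addition is dominated by the unused component. The $e$-coordinate of the first output gives

$$\ell_\tau\ge\frac{\delta}{4n}\sum_{i>\tau}|(G_K)_{1i}|\ge\frac\delta6\quad\text{whp}.$$

For $K=2$ and fixed $\tau$, take $y_i=\frac12\delta_i\zeta_ie$, where $\delta_i=\min\{|u_i|,\min_{j\sim i}|u_i-u_j|\}$. This is feasible. The variables $\delta_i|(G_K)_{1i}|$ have finite-range dependence, bounded variance, and means bounded away from zero. Hence $\ell_\tau\ge c$ whp.

For $K\ge7$, stability follows from Theorem 2, whose proof uses only Steps 3–4 and the case $K=6$ above. ∎

### D. Statement and proof of Lemma 3

**Lemma 3.** If $\tau\to\infty$ and layer $K$ has an $(r,o(1))$-model with $r=o(\log\tau)$, then $\ell_\tau\to0$ in probability.

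*Proof.* Fix $\varepsilon>0$. Choose an odd function $q$ with $N<\infty$ values such that $\mathbb E(g-q(g))^2\le\varepsilon^2$ for $g\sim\mathcal N(0,1)$. Apply it entrywise to $\Gamma$. The matrix $E=\Gamma-q(\Gamma)$ has i.i.d. centered entries, and $E^\top E/n$ is within $O_P(r/\sqrt n)$ of its mean in Frobenius norm. Thus $\|E\|\le2\varepsilon\sqrt n$ whp.

Group the neurons by their window and their row of $q(\Gamma)$. There are at most $\rho N^r=o(n)$ groups. Let $P$ be the projection that averages within groups. The variance within a group is half its mean squared pairwise distance. Domination therefore gives, uniformly over feasible points,

$$\|(I-P)X_K\|_n\le\|(I-P)U_K\|_n\le\|U_K-q(\Gamma)A\|_n\le2\cdot3^K\varepsilon+o_P(1).$$

Since $P$ is independent of $G_K$, we have $\mathbb E\|G_KP\|_F^2=o(n)$. Splitting $X_K=PX_K+(I-P)X_K$ yields $\ell_\tau\le2\cdot3^K\varepsilon+o_P(1)$. Finally, $\varepsilon$ was arbitrary. ∎

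### E. Statement and proof of Lemma 4

**Lemma 4.** Let $K\ge3$, $\tau\ge n^{1/3}$, and $1/\Lambda\le\varepsilon\to0$. Then layer 3 has an $(r,\varepsilon)$-model with

$$r\le\varepsilon^{-d-o(1)}+\varepsilon^{-2d-7}n\tau^{-1-1/d}.$$

*Proof.* Let $g_i$ be the rows of $G_1$. In layer 2, every feasible point satisfies $|x_i-x_j|\le|g_i-g_j|$ for $i\sim j$.

Put $M=2\sqrt{\log(1/\varepsilon)}$ and take an $\varepsilon$-net of $[-M,M]^d$ with $N\le\varepsilon^{-d-o(1)}$ points. If $z_i$ is the net point nearest to $g_i$, then $\mathbb E|g_i-z_i|^2=O(\varepsilon^2)$.

For a net point $z$ and a window $s$, the *anchor* is the neuron of that window whose row is nearest to $z$. Call this distance $\delta_{z,s}$. The Gaussian density is at least $c\varepsilon^{4d}$ within distance one of $z$. Hence

$$\mathbb P(\delta_{z,s}>t)\le\exp(-c\varepsilon^{4d}t^d\tau)\qquad(t\le1).$$

The event $\delta_{z,s}>1$ contributes at most $CM^2e^{-c\varepsilon^{4d}\tau}$ to the second moment. Thus $(\mathbb E\delta_{z,s}^2)^{1/2}=O(\varepsilon^{-4}\tau^{-1/d})$.

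Group the windows into blocks of $b=\lfloor\varepsilon^{d+6}\tau^{1/d}\rfloor\ge1$ consecutive windows, with a possibly shorter last block. Let $i'$ be the anchor of $z_i$ in the first window of the block of $i$. Moving from anchor to anchor gives

$$|x_i-x_{i'}|\le|g_i-z_i|+2\sum_z\sum_{s\text{ in the block}}\delta_{z,s}.$$

The right side does not depend on $X$, and its $L^2$ norm is $O(\varepsilon+Nb\varepsilon^{-4}\tau^{-1/d})=O(\varepsilon)$. Apply (M) to the space of vectors that depend only on the block of $i$ and on $z_i$. Its dimension is at most $N\lceil\rho/b\rceil$. ∎

### F. Statement and proof of Lemma 5

**Lemma 5.** Let $\tau\ge\sqrt n$ and fix $\kappa\in(0,1)$. Suppose layer $k<K$ has an $(r,\eta)$-model and an $(r',\eta')$-model with $r,r'\le\Lambda^{1-\kappa}$. For positive integers $b\le\Lambda$ and $j\le\log\Lambda$, layer $k+1$ has a

$$\big(\lceil\rho/b\rceil(r'+1)^j,\ \ b\eta+\eta'+j^{-1/2}\big)\text{-model}.$$

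*Proof.* Let $\|\cdot\|_s$ denote the root mean square over window $s$, and $\|\cdot\|_{L^2}$ the Gaussian $L^2$ norm. Put $\vartheta=\exp(-\Lambda^{\kappa/2})$ and $\xi=\vartheta^{1/4}$.

*A uniform law of large numbers.* Fix a constant $C$. We claim that whp, for the rows of either model matrix and for every window $s$,

$$\big|\,\|F-p\|_s-\|F-p\|_{L^2}\big|\le\xi.\tag{3}$$

This holds simultaneously for all $C$-Lipschitz vector-valued $F$ with $F(0)=0$, and all vector polynomials $p$ of degree at most $j$ with $\|p\|_{L^2}\le C$.

To prove it, cut $\Omega=[-\Lambda,\Lambda]^r$ into $n^{o(1)}$ cubes of side at most $\vartheta$. Whp all rows lie in $\Omega$. By Hoeffding's inequality, whp every cube has, in every window, a frequency within $n^{-1/5}$ of its Gaussian measure.

Expand $p$ in Hermite polynomials and use $|\mathrm{He}_a(t)|\le(|t|+\sqrt a)^a$. This shows that $h=|F-p|^2$ satisfies $h(g)+|\nabla h(g)|\le(\Lambda+|g|)^{O(j)}$ almost everywhere. The window mean and the Gaussian mean of $h$ therefore differ by at most

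$$\Lambda^{O(j)}\big(\vartheta+n^{-1/5+o(1)}+\mathbb P(g\notin\Omega)^{1/2}\big)\le\xi^2.$$

This proves (3). The argument for $r'$ is the same.

*One map for each block.* Fix a feasible point. Let $A,A'$ be its coefficient matrices in the two models, and let $\eta_s,\eta_s'$ be the model errors on window $s$.

Kirszbraun's theorem [10] extends any 1-Lipschitz map between subsets of Euclidean spaces to the whole domain with the same constant. It gives 1-Lipschitz maps $\psi_s$ with $\psi_s(0)=0$ and $\psi_s(u_i)=x_i$ on windows $s-1$ and $s$.

Set $F_s(g)=\psi_s(A^\top g)$. The maps $\psi_s$ and $\psi_{s+1}$ agree at the points $u_i$ of window $s$. By (3),

$$\|F_s-F_{s+1}\|_{L^2}\le2\eta_s+\xi.$$

Group the windows into blocks of $b$. If $s$ lies in the block starting at $s_0$, another use of (3) gives

$$\|x_i-\psi_{s_0}(u_i)\|_s\le2\eta_s+\|F_s-F_{s_0}\|_{L^2}+\xi\le\sum_{t=s_0}^{s}(2\eta_t+\xi).$$

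By Cauchy–Schwarz, the root mean square of this error over the layer is $O_P(b\eta+b\xi)$.

*Polynomial approximation.* Let $F'(g)=\psi_{s_0}(A'^\top g)$, and let $p$ be its Hermite truncation at degree $j$. Each partial derivative of $F'$ is bounded by the norm of the corresponding row of $A'$. Therefore

$$\|F'-p\|_{L^2}^2\le\frac{\mathbb E\|\nabla F'\|_F^2}{j+1}\le\frac{\|A'\|_F^2}{j+1},\qquad\|p\|_{L^2}\le\|A'\|_F.$$

Writing $g_i'$ for the rows of the second model matrix, (3) gives

$$\|\psi_{s_0}(u_i)-p(g_i')\|_s\le\eta_s'+3^Kj^{-1/2}+\xi.$$

All these bounds are uniform over feasible points, and $b\xi=o(j^{-1/2})$. Apply (M) to the space of vectors that, on each block, are polynomials of degree at most $j$ in $g_i'$. ∎

### G. Statement and proof of Lemma 6

**Lemma 6.** The following moves exist at layers $k\le5$.

(a) *Bumps.* If $R\le\Lambda^{O(1)}$ is the $d$th power of an integer, a move at layer 2 gives layer 3 a $(cR^{-1/d},cR)$-source.

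(b) *Powers.* If layer $k$ has an $(\alpha,c\Lambda^\kappa)$-source with $\kappa>0$ fixed, a move gives layer $k+1$ a $(c_\kappa\alpha,\Lambda^2)$-source.

(c) *Tents.* A move gives layer $k+1$ a $(c,cn/B)$-source, provided $B=o(n)$, in either of two cases:

- Layer $k$ is $\delta$-separated with $\delta\le1$, and $B=\lceil\tau/\delta\rceil$.
- $k=2$, $\tau\ge n^{1/3}$, and $B=\lceil C\tau^{1+1/d}\rceil$ for a suitable $C=C(d)$.

*Proof.* For (a) and (b), we choose a 1-Lipschitz map $\psi:\mathcal H_{k-1}\to\mathcal H_k$ with $\psi(0)=0$. At every hidden neuron $p$, in every layer, we set

$$y_p^{(k)}=\frac{\nu_k}{2\nu_p}\,\psi\Big(\frac{\nu_p}{\nu_k}u_p^{(k-1)}\Big).$$

Then $2y^{(k)}$ is dominated by $u^{(k-1)}$, including on pairs from different layers. It vanishes before layer $k$ because $u^{(k-1)}$ does. The new covariance is $S'=\frac1{16n}\sum_i\psi(u_i)\psi(u_i)^\top$, where the $u_i$ are the rows of $U_k^{(k-1)}$.

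(a) Split $[1,2]^d$ into $R$ equal cubes $Q_l$, and put $\psi(u)=\sum_l\operatorname{dist}(u,Q_l^c)\,e_l$. This map is 1-Lipschitz and $S'$ is diagonal. The rows $u_i$ are i.i.d. $\mathcal N(0,I/d)$. By Hoeffding's inequality, whp every diagonal entry of $S'$ is of order $R^{-1-2/d}$.

(b) Let $S$ be the source covariance, $t^2=\operatorname{tr}S$, and $j=\lceil6/\kappa\rceil$. With $\pi$ the nearest-point projection onto the unit ball, put

$$\psi(u)=(t/j)\,\pi(u/t)^{\otimes j}.$$

Telescoping the tensor product shows that $\psi$ is 1-Lipschitz. Since $|u_i|/t\to1$ in probability, $\operatorname{tr}S'\ge t^2/(32j^2)$ whp. Conditionally on $S$, we have $\mathbb E\langle u_1,u_2\rangle^{2j}\le C_j(\|S\|t^2)^j$. Hence

$$\mathbb E\|S'\|_F^2=O\big(t^4(n^{-1}+\Lambda^{-\kappa j})\big)=O(t^4\Lambda^{-6}).$$

It follows that $\operatorname{tr}S'\ge\Lambda^2\|S'\|$ whp.

(c) Give each edge $i\sim j$ within layer $k$ the length $|u_i-u_j|$, computed in components $1,\dots,k-1$. Let $\operatorname{dist}$ be the shortest-path metric. We claim that whp

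$$|i-j|\ge B\ \Longrightarrow\ \operatorname{dist}(i,j)\ge1.\tag{4}$$

In the separated case, such a path has at least $1/\delta$ edges, each of length at least $\delta$.

For $k=2$, the rows have bounded density, so $\sup_v\mathbb Ee^{-\lambda|u_i-v|}\le C_d\lambda^{-d}$. Take $\lambda=(2e^2C_d\tau)^{1/d}$. There are at most $n(2\tau)^h$ self-avoiding paths with $h$ edges. By Markov's inequality and independence of the rows, each has length at most $h/\lambda$ with probability at most $e^h(C_d\lambda^{-d})^h$. The union bound is $ne^{-h}$. Thus whp every such path with $h\ge2\Lambda$ has length greater than $h/\lambda$. Since $\lambda\ge2\Lambda$, claim (4) holds with $B=\lceil\tau\lambda\rceil$.

Now choose disjoint intervals $I_l$ of $3B$ neurons that cover all but $o(n)$ of the layer and avoid its first and last $\tau$ neurons. For $i\in I_l$, set

$$y_i^{(k)}=\tfrac13f_ie_l,\qquad f_i=\min\{1,\ |u_i^{(1)}|,\ \operatorname{dist}(i,I_l^c)\}.$$

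Set $y^{(k)}=0$ at all other neurons of the network.

If $i\sim j$ lie in the same interval, then $|f_i-f_j|$ is at most the edge length. If only one lies in an interval, or they lie in different intervals, each value of $f$ involved is at most the edge length. On pairs from different layers, $y^{(k)}$ vanishes at both ends. Since $2\sqrt2/3<1$, this is a move.

By (4), $f_i=\min\{1,|u_i^{(1)}|\}$ on the middle third of each interval. Because $y^{(1)}=0$, the rows $u_i^{(1)}$ are conditionally i.i.d. Gaussian with covariance tending to $4^{2-k}I/d$. Hence $\sum_if_i^2\ge cn$ whp. The new covariance is diagonal with entries $O(B/n)$, which proves (c). ∎

### H. Statement and proof of Lemma 7

The next lemma supplies the growth rate in Theorem 2.

**Lemma 7.** Let $G_k$, for $k_0\le k<k_1$ with $k_0,k_1$ fixed, be independent $n\times n$ standard Gaussian matrices. Let $R=\lceil\Lambda^2\rceil$ and fix $\beta<\sqrt2$. There are random $n\times R$ matrices $P_{k_0},\dots,P_{k_1}$ with orthonormal columns such that whp

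$$\operatorname{tr}(P_{k+1}^\top G_kP_k)\ge\beta R\sqrt n\qquad(k_0\le k<k_1).$$

Moreover, the laws of $P_{k_0}$ and of each pair $(P_{k+1},G_kP_k)$ are invariant under left multiplication by orthogonal matrices.

*Proof.* Extend $(G_k)$ to all integers $k$ by independent copies, and fix a large integer $D$. Consider all $\pm1$ walks $w$ of length $|w|\le D$ that start within distance $D$ of $[k_0,k_1]$. The *children* of a walk are its two one-step extensions.

We assign to each walk an orthonormal $n\times R$ frame $Q_w$ in the layer where it ends. Frames in the same layer will be mutually orthogonal. Walks of length zero get fixed frames.

Process the walks of length less than $D$ in order of length. If $w$ ends at $k$, query $G_kQ_w$ to create its child in layer $k+1$, and then $G_{k-1}^\top Q_w$ to create its child in layer $k-1$. In each case, project the answer off all existing frames of the target layer. The child's frame is the polar factor of the result.

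We claim that every answer satisfies, in operator norm,

$$n^{-1/2}(\text{answer})=Q_{\rm child}+\mathbf 1\{\text{the parent of }w\text{ ends in the target layer}\}\,Q_{\rm parent}+o_P(1).\tag{5}$$

We argue by induction on the finitely many queries. Consider $G_kQ_w$; the transposed case is symmetric. Let $\Pi$ project onto the frames $Q_{w'}$ at which $G_k^\top$ has already been queried. The frame $Q_w$ is determined by the past and is orthogonal to all earlier queries of $G_k$. By Gaussian conditioning [12], $(I-\Pi)G_kQ_w$ is conditionally distributed as $(I-\Pi)N$, with $N$ a fresh standard Gaussian matrix. The existing frames span $O(R)$ dimensions and $R=o(n)$. After division by $\sqrt n$, this part therefore equals $Q_{\rm child}+o_P(1)$.

The remaining part is $\sum_{w'}Q_{w'}(G_k^\top Q_{w'})^\top Q_w$. By induction, the term $w'$ is $o_P(\sqrt n)$ unless $w'$ is the parent or the child of $w$. The child does not exist yet. The parent, if it ends in layer $k+1$, was queried to create $w$ and contributes $\sqrt n(Q_{\rm parent}+o_P(1))$. This proves (5).

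Now set

$$P_k=D^{-1/2}\sum_{w\text{ ends at }k,\ |w|<D}2^{-|w|/2}Q_w.$$

Exactly $2^t$ walks of length $t$ end at $k$, so $P_k$ has orthonormal columns. By (5), only parent–child pairs contribute to $\operatorname{tr}(P_{k+1}^\top G_kP_k)/(R\sqrt n)$ in the limit. Pairs with the parent in layer $k$ contribute $(D-1)/(\sqrt2D)$, and so do pairs with the parent in layer $k+1$. The total is $\sqrt2(1-1/D)>\beta$ for large $D$.

To obtain invariance, take independent Haar orthogonal matrices $O_k$. Run the construction on the matrices $O_{k+1}^\top G_kO_k$, which are independent of the $O_k$. Then multiply the resulting $P_k$ on the left by $O_k$. ∎

### I. Proof of Theorem 2

Lemma 2 gives the upper bound. For the lower bound, take $\tau=\lfloor n/\Lambda^a\rfloor$. Steps 3–4 make layer 6 $\delta$-separated in the unused component $u^{(5)}$, with $\delta=\delta(a,d)>0$. Step 5 handles $K=6$, so let $K\ge7$.

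We add one more orthogonal component and omit its superscript. Let $J=\{\tau+1,\dots,n-\tau\}$ and $n'=|J|=(1-o(1))n$. Choose $\beta<\beta'<\sqrt2$ with $\beta^{K-7}\ge\frac122^{(K-7)/2}$. Apply Lemma 7, with $\beta'$, to the $J\times J$ submatrices of $G_6,\dots,G_{K-2}$.

Put $\mu_k=\frac\delta5\beta^{k-6}$. On the rows in $J$, define

$$X_k=\mu_k\sqrt{n'/R}\,P_k\qquad(6\le k<K).$$

In layer $K$, define $x_i=u_i/2+(\mu_{K-1}/4)\zeta_ie$ for $i\in J$, where $e$ is a new direction. Set $x_p=0$ at all other neurons and inputs. A constraint has zero slack in this component when $x$ vanishes at all its neurons. This covers all pairs from different layers.

We use the following consequence of the Hanson–Wright inequality [14]. Let $M$ be an $n'\times n'$ matrix whose law is invariant under orthogonal conjugation, with rank at most $R$ and $\|M\|=O(n/R)$ whp. Then whp, simultaneously for any $O(n^2)$ fixed unit vectors $v$,

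$$v^\top Mv=\operatorname{tr}M/n'+O(\sqrt{\Lambda/R}).\tag{6}$$

Indeed, $v$ may be replaced by $g/|g|$ for a standard Gaussian $g$, and $\|M\|_F=O(n/\sqrt R)$. Taking $M=X_kX_k^\top$ shows that $|x_i|=\mu_k+o(1)$ uniformly on $J$ for $6\le k<K$.

*Layer 6.* Here the new component has $u=0$ and $|y_i|=2|x_i|\le\delta/2$. By separation, it is dominated by $u^{(5)}$.

*Layers $7\le k<K$.* Let $M=X_k(U_k-X_k)^\top$, restricted to $J$. Lemma 7 gives

$$\operatorname{tr}M/n'\ge\mu_k\mu_{k-1}(\beta'-\beta-o(1)).$$

The slacks within $J$ are $e_i^\top Me_i$ and $(e_i-e_j)^\top M(e_i-e_j)$. By (6), they are bounded below by a positive constant.

For $i\in J$ and $j\notin J$, the slack is $e_i^\top Me_i-\langle x_i,u_j\rangle$. The vector $u_j$ is Gaussian, independent of $x_i$, and has covariance $O(1/R)\,I$. The last term is therefore uniformly $O(\sqrt{\Lambda/R})=o(1)$ whp.

*Layer $K$.* Write $\mu=\mu_{K-1}$. The rows $u_i$ are i.i.d. $\mathcal N(0,(\mu^2+o(1))I_R/R)$. Whp their norms are $\mu+o(1)$ and their pairwise inner products are $o(1)$, uniformly. A single neuron of $J$, or a pair with one end in $J$, has slack $\mu^2/4-\mu^2/16+o(1)$. A pair within $J$ has slack at least $\mu^2/2-\mu^2/4-o(1)$.

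The full point is thus feasible whp. The $e$-coordinate of the first output gives

$$\ell_\tau\ge\frac\mu{4n}\sum_{i\in J}|(G_K)_{1i}|\ge\frac\mu6\ge\frac\delta{60}\,2^{(K-7)/2}.$$

Monotonicity extends this to all smaller $\tau$. ∎

### J. Proof of Theorem 3

Part (i) follows from Lemma 2, because $L_0/L_*$ is bounded whp.

For (ii), the case $K=2$ also follows from Lemma 2, so let $h=K-2\ge1$. Up to a factor $\sqrt d$, it suffices to consider the $d$ coordinate inputs. For an input $e_l$ and a pattern $(D_k)$, define

$$x_2=D_2G_1e_l,\qquad x_{k+1}=D_{k+1}G_kx_k/\sqrt n.$$

Only patterns with all $x_k\ne0$ matter. Put $v_k=x_k/|x_k|$ and

$$t_k=\frac{|x_{k+1}|}{|x_k|}=\frac{\langle v_{k+1},G_kv_k\rangle}{\sqrt n}.$$

The normalized output is at most $(1+o_P(1))\prod_{k=2}^{K-1}t_k$.

Fix $\varepsilon\in(0,1/2)$ with $\varepsilon\log2+2\,\mathrm{Ent}(\varepsilon)<0.02$, where $\mathrm{Ent}$ is the binary entropy in nats. Call a layer *sparse* if at least $\varepsilon n$ of its neurons are off.

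*Patterns with at most $\varepsilon h$ sparse layers.* There are at most $2^K\exp\big(nh(\varepsilon\log2+2\,\mathrm{Ent}(\varepsilon))\big)$ of these. For a fixed pattern, $t_k\le|G_kv_k|/\sqrt n$, and $v_k$ is independent of $G_k$. Gaussian concentration, applied conditionally layer by layer, gives

$$\mathbb P\Big(\sum_kt_k\ge1.2h\Big)\le e^{-0.02nh}.$$

By a union bound and AM–GM, whp all these patterns have $\prod t_k\le1.2^h$.

*Patterns with more than $\varepsilon h$ sparse layers.* Fix the set of sparse layers. Let $v_k$ range over all unit vectors, with at least $\varepsilon n$ zero coordinates in the sparse layers. Unit vectors satisfy

$$\|v\otimes v'-z\otimes z'\|^2\le|v-z|^2+|v'-z'|^2,$$

and each $v_k$ appears in at most two terms of $\sum_k\langle v_{k+1},G_kv_k\rangle$. The Sudakov–Fernique inequality [14] therefore gives

$$\mathbb E\sup\sum_{k=2}^{K-1}\langle v_{k+1},G_kv_k\rangle\le\sqrt2\sum_{k=2}^K\mathbb E\sup\langle g,v_k\rangle,$$

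where $g$ is a standard Gaussian vector. Each expectation on the right is at most $\sqrt n$. For a sparse layer, the supremum is the norm of $g$ after deleting its $\lceil\varepsilon n\rceil$ coordinates of smallest magnitude. Its expectation is at most $(1-\delta_0)\sqrt n$ for some $\delta_0=\delta_0(\varepsilon)>0$.

Gaussian concentration and a union bound over the at most $2^K$ sets give

$$\sum_kt_k\le\sqrt2\,(h+1-\delta_0\varepsilon h)+o_P(1)$$

for all these patterns. By AM–GM, whp $\prod t_k\le2^{h/2}e^{2-\delta_0\varepsilon h}$.

The two cases prove the bound on $\ell_*$ with $\theta=\max\{1.2/\sqrt2,\ e^{-\delta_0\varepsilon}\}<1$. Choose $K_0\ge6$ with $C\sqrt d\,\theta^{K_0}\le c(a,d)$. Theorem 2 then gives $L_\tau\ge L_*$ whp for every fixed $K\ge K_0$ and all $\tau\le n/\Lambda^a$. ∎
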